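# Can one convex penalty be nearly optimal at every noise level?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian denoising, the minimum mean square error (MMSE) estimator solves a penalized least squares problem. The penalty, however, depends on the noise level and need not be convex, whereas in practice one fixes a convex penalty and adjusts only its weight. This paper shows that fixing the penalty costs at most a universal factor. For *any* prior $P$ with finite variance, in any dimension, there is one convex penalty $\phi$ such that, at *every* noise level $\sigma$, least squares penalized by $\sigma\phi$ has a risk within a universal factor of that of the best nonexpansive denoiser designed for this level. The competitors include all other convex penalties. If the signals follow another prior $P'$, the additional price is of the order of $\sigma^2\mathrm{KL}(P'\|P)$, which is unavoidable. The same penalty yields a parameter-free convex program for Gaussian compressed sensing which, at every accuracy, needs essentially no more measurements than any other convex penalty, up to a constant factor. The weight $\sigma$ matters: with the weight $\sigma^2$ prescribed by Maximum A Posteriori (MAP) estimation, the result is false.

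## I. Introduction

A signal $X\in\mathbb R^n$ with prior $P$ is observed as $Y=X+\sigma Z$, where $Z\sim\mathcal N(0,\mathbf I_n)$ is independent of $X$. The risks of a denoiser $\psi:\mathbb R^n\to\mathbb R^n$ at a given signal and on average are

$$r_\sigma(\psi,x):=\mathbb E\|\psi(x+\sigma Z)-x\|^2,\qquad R_\sigma(\psi,P):=\int r_\sigma(\psi,x)\,dP(x).$$

Penalized least squares with penalty $\phi$ and weight $\lambda$ is the denoiser

$$\mathrm{prox}_{\lambda\phi}(y):=\arg\min_{x}\ \tfrac12\|y-x\|^2+\lambda\phi(x).\tag{I.1}$$

The usual reading of (I.1) is that $\phi$ describes the signals and $\lambda$ describes the noise. We ask how much is lost by this separation.

### A. Penalties matched to a prior

Gribonval [1] proved that the MMSE estimator always has the form (I.1), with a penalty that generally differs from the negative log-prior and can be nonconvex. He asked for which priors a given penalty comes within a constant factor of the optimum.

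This penalty does not describe the signals alone: it varies with the noise and, in inverse problems, with the operator [2]. Liu [3] recently showed that the dependence is unavoidable. For a compactly supported prior other than a point mass, no penalty with weight $\sigma^2$ gives the MMSE estimator at two noise levels. Yet Nguyen, Bostan and Unser [4] observed, on some process models, that a convex penalty learned at one level remains almost optimal at others after rescaling.

### B. Convex penalties and nonexpansive denoisers

For convex $\phi$, the map (I.1) is *nonexpansive*, that is, 1-Lipschitz. Nonexpansive denoisers form a much larger class, since their Jacobians need not be symmetric. This freedom is one motivation for plug-and-play methods based on monotone operators [5].

The risk of a *given* convex penalty is well understood [6], but less is known about the best one. For signals with independent coordinates, the limits of convex regularization have been studied asymptotically [7], [8], with penalties that depend on the noise level. For more general signals, optimal convex penalties have been studied under criteria other than the risk [9], [10]. None of these results provides a fixed penalty with nearly optimal risk for an arbitrary prior.

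### C. One penalty for all noise levels

We prove that every prior $P$ has a convex penalty $\phi$ such that

$$R_\sigma(\mathrm{prox}_{\sigma\phi},P)\le C\inf_{\psi\text{ nonexpansive}}R_\sigma(\psi,P)\qquad\text{for all }\sigma>0.\tag{I.2}$$

The constant depends on nothing, and there is no remainder term. The difficulty is that a prior can have unrelated structures at different scales, all of which must be carried by a single convex function. Inequality (I.2) is a special case of our main theorem, which also covers individual signals and mismatched priors.

## II. Main results

All priors have finite second moments, and convex penalties are proper and lower semicontinuous. The letter $C$ denotes universal constants that may change from line to line, and $\gamma$ is the density of $Z$.

Given a probability density $p$ with finite second moment, Brenier's theorem provides a convex function whose gradient pushes $p$ forward to $\gamma$. We call them the *Gaussianizing potential* and the *Gaussianizing map* of $p$. We use two properties of these maps, proved in Appendix A. The first says that two of them are close wherever their densities overlap.

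**Lemma II.1.** *If $T_1,T_2$ are the Gaussianizing maps of $p_1,p_2$, then*

$$\int\sqrt{p_1p_2}\ \exp\big(\|T_1-T_2\|^2/8\big)\le1.$$

The second concerns a single prior at a single noise level.

**Lemma II.2.** *Let $X\sim P$ and let $T$ be the Gaussianizing map of the density of $Y=X+\sigma Z$. For every nonexpansive $\psi$,*

$$\sigma^2\,\mathbb E\|T(Y)-Z\|^2\le4R_\sigma(\psi,P).$$

Our main theorem, proved in Appendix B, treats all noise levels and all priors at once.

**Theorem II.3.** *For every $n$ and every prior $P$ on $\mathbb R^n$ there is a convex penalty $\phi$ such that the following hold for every $\sigma>0$ and every nonexpansive $\psi$.*

1) *For every $t\ge1$,*
$$P\big\{x:\ r_\sigma(\mathrm{prox}_{\sigma\phi},x)>C\,(r_\sigma(\psi,x)+t\sigma^2)\big\}\le e^{-t}.\tag{II.1}$$

2) *For every prior $P'$,*
$$R_\sigma(\mathrm{prox}_{\sigma\phi},P')\le C\big(R_\sigma(\psi,P')+\sigma^2\,\mathrm{KL}(P'\|P)\big).\tag{II.2}$$

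*Remark II.1.* The penalty is chosen first, from $P$ alone. The competitor $\psi$ may depend on $\sigma$ and on $P'$.

*Remark II.2.* On a compact range of noise levels, the construction takes $\phi$ to be the Gaussianizing potential of a mixture of laws of *denoised* signals, where different parts of the prior are denoised at different levels. A limit covers all levels.

The same penalty solves inverse problems. Let $y=\mathbf AX+b$, where $\mathbf A$ is an $m\times n$ matrix of i.i.d. $\mathcal N(0,1)$ entries independent of $X$, and $b\in\mathbb R^m$ is fixed. Consider the square-root program (cf. [11])

$$\min_x\ \|y-\mathbf Ax\|+\phi(x),\tag{II.3}$$

which has no tuning parameter. We say that it *has accuracy $\rho$* if it has a minimizer and all its minimizers lie within distance $\rho$ of $X$.

**Theorem II.4.** *The penalty of Theorem II.3 can be chosen so that the following also holds. Let $X\sim P'$, let $\psi$ be nonexpansive, and let $\tau,\rho>0$ satisfy $\|b\|\le m\tau/40$ and $\rho\le\sqrt m\,\tau/40$. Then (II.3) has accuracy $\rho$, except with probability at most*

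$$C\,\frac{R_\tau(\psi,P')+\tau^2\big(1+\mathrm{KL}(P'\|P)\big)}{\rho^2}.$$

For instance, take $P'=P$ and $b=0$. If some nonexpansive denoiser has risk $d\tau^2$ at some level $\tau$, with $d\ge1$, then $O(d)$ measurements give a squared error $O(d\tau^2)$ with probability $0.99$.

To compare (II.3) directly with another convex penalty $f$, note that the penalized, constrained and square-root programs built on $f$ share the optimality condition $\mathbf A^T\nu\in\partial f(\tilde x)$, for a multiplier $\nu$. Fix $\Lambda\ge e$. We say that $f$ *recovers $x$ within $\rho$ from $m_0$ measurements* if, with probability at least $1/2$ over an $m_0\times n$ Gaussian matrix $\mathbf A_0$, there are $\tilde x,\nu$ with

$$\mathbf A_0^T\nu\in\partial f(\tilde x),\qquad\|\tilde x-x\|\le\rho,\qquad\Lambda^{-1}\le\|\nu\|\le\Lambda.$$

**Corollary II.5.** *Suppose that a convex penalty $f$ recovers every $x$ in a Borel set $\mathcal X$ within $\rho>0$ from $m_0$ measurements. Let $X\sim P$, $\theta\in(0,1)$ and*

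$$m\ge C\,(m_0+\log n+\log\log\Lambda)/\theta.$$

*Then the probability that $X\in\mathcal X$ and (II.3) does not have accuracy $C\rho/\sqrt\theta+\|b\|/\sqrt m$ is at most $\theta$.*

The proofs are in Appendices C and D.

## III. Worked examples

For a Gaussian prior $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, a penalty satisfying (I.2) is explicit. Take the Gaussianizing potential of the prior, $\phi(x)=\frac12x^T\Sigma^{-1/2}x$. In an eigendirection of variance $v^2$, the map $\mathrm{prox}_{\sigma\phi}$ multiplies by $v/(v+\sigma)$, and its risk is

$$\frac{2\sigma^2v^2}{(v+\sigma)^2}\le2\cdot\frac{\sigma^2v^2}{v^2+\sigma^2}.$$

This is at most twice the MMSE, for all $\sigma$ and $\Sigma$.

Here the MAP estimator, with penalty $\frac12x^T\Sigma^{-1}x$ and weight $\sigma^2$, does even better. One might therefore hope to obtain (I.2) with the weight $\sigma^2$, that is, by MAP estimation under a well chosen log-concave prior. A sparse scalar prior rules this out (see Appendix E).

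**Proposition III.1.** *Let $P=(1-\beta)\delta_0+\frac\beta2(\delta_{-1}+\delta_1)$, with $0<\beta<1$. Every convex penalty $\phi$ satisfies*

$$\liminf_{\sigma\to0}\ \sigma^{-2}R_\sigma(\mathrm{prox}_{\sigma^2\phi},P)\ge1-\beta,$$

*whereas soft thresholding achieves a risk of at most $2\beta\log(e/\beta)\,\sigma^2$ for every $\sigma$.*

The ratio of these two risks is unbounded as $\beta\to0$.

## IV. Discussion

Inequality (I.2) reduces the convex case of Gribonval's question to one penalty: at any level where *some* convex penalty is within a factor $K$ of the MMSE, $\phi$ is within a factor $CK$. For a log-concave prior the MMSE estimator is nonexpansive, so $\phi$ is within a universal factor of it at all levels. For an arbitrary prior, apply (II.2) with $P'$ a posterior distribution and $\psi$ the constant map equal to its mean. Averaging over the observation gives

$$R_\sigma(\mathrm{prox}_{\sigma\phi},P)\le C\big(\mathrm{MMSE}(\sigma)+\sigma^2I(X;Y)\big),$$

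where $I$ denotes mutual information.

The divergence term in (II.2) cannot be improved in general, whatever the estimator. Let $P$ be uniform on $\{-1,1\}^n$ and $\sigma=1$. Every estimator has risk at least a constant times $n$ at some vertex $x$. For $P'=\delta_x$, a constant denoiser has zero risk and $\mathrm{KL}(P'\|P)=n\log2$.

Several ingredients come from earlier work. Lemma II.1 follows McCann's transport proof of the Prékopa–Leindler inequality [12], and is a variant of the convexity of entropy along generalized geodesics [13]. The proof of Lemma II.2 combines a change of variables in the manner of Cordero-Erausquin [14] with Caffarelli's contraction theorem [15]. Matching the law of a denoiser's residual to that of the noise was proposed in [16]. The quantity (B.1) below is an offset Gaussian complexity [17], and the form of (II.1) is modelled on the competitive optimality of Shannon codes [18]. The contribution here is the covering and gluing argument of Appendix B, which makes one penalty work at infinitely many scales at no cost in their number.

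## V. Conclusion and perspectives

Up to a universal factor in the risk, a convex penalty can be regarded as a description of the signals alone. Neither redesigning it for each noise level nor replacing it by a general nonexpansive denoiser gains more than this factor. The penalty constructed here is a transport potential, or a limit of such potentials, and its weight is $\sigma$ where MAP estimation would prescribe $\sigma^2$.

The result is one of existence. Our constants are large, and we make no claim about the cost of computing $\phi$. We do not know whether the Gaussianizing potential of $P$ itself always satisfies (I.2), as it does in Section III, nor whether the logarithmic terms in Corollary II.5 can be removed.

## Appendix

### A. Proof of Lemmas II.1 and II.2

We write $J[S]$ for the Jacobian of $S$ and use three known facts.

**(T1)** The Gaussianizing map $T$ of $p$ is unique $p$-a.e. It satisfies $p=\gamma(T)\det J[T]$ $p$-a.e., where $J[T]$ is the Alexandrov Hessian of the potential [19, Theorems 2.12 and 4.8].

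**(T2)** If $p$ is smooth and positive with $\nabla^2(-\log p)\preceq s^{-2}\mathbf I$, then $T$ is $1/s$-Lipschitz [15], [20]. This applies to the density of $X+sZ$, for which $\nabla^2(-\log p)(y)=s^{-2}\mathbf I-s^{-4}\mathrm{Cov}(X\mid y)$.

**(T3)** Let $S$ be a monotone map on an open convex set, either Lipschitz or the gradient of a convex function. Let $O_+$ be the set where $J[S]$ exists and has positive definite symmetric part. Then $\int_{O_+}\gamma(S)\det J[S]\le1$.

Fact (T3) is the area formula [13, Section 5.5], since $S$ is injective on $O_+$. Indeed, if $S(y)=S(y')$, monotonicity forces $\langle S,y'-y\rangle$ to be constant on $[y,y']$.

*Proof of Lemma II.1:* Let $S=(T_1+T_2)/2$ on the intersection of the interiors of the domains of the two potentials. Almost everywhere on $\{p_1p_2>0\}$ both Jacobians are positive definite, and

$$\gamma(S)=\sqrt{\gamma(T_1)\gamma(T_2)}\,e^{\|T_1-T_2\|^2/8},\qquad\det J[S]\ge\sqrt{\det J[T_1]\det J[T_2]}.$$

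Multiply these relations and apply (T1) and (T3). ■

*Proof of Lemma II.2:* By scaling, take $\sigma=1$. The map $g(y)=y-\psi(y)$ is monotone and Lipschitz, so the symmetric part $G$ of $J[g]$ is bounded and positive semidefinite. By (T1) and (T2), $H:=J[T]$ satisfies $0\prec H\preceq\mathbf I$ a.e. Adding a skew-symmetric matrix to a positive definite one cannot decrease the determinant. Hence, for $t>0$,

$$\det(H+tJ[g])\ge\det(H+tG)\ge\big(1+t\,\mathrm{tr}(H^{-1}G)\big)\det H\ge(1+t\,\mathrm{div}\,g)\det H.$$

Applying (T3) to $T+tg$ and using (T1) gives

$$\mathbb E\Big[(1+t\,\mathrm{div}\,g)\exp\big(-t\langle T,g\rangle-t^2\|g\|^2/2\big)\Big]\le1,$$

where all functions are evaluated at $Y$. Apply Jensen's inequality to the logarithm, divide by $t$ and let $t\to0$. With Stein's identity, this yields

$$\mathbb E\langle T,g\rangle\ge\mathbb E\,\mathrm{div}\,g=\mathbb E\langle Z,g\rangle.$$

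Since $\mathbb E\|T\|^2=\mathbb E\|Z\|^2$, we obtain $\mathbb E\|g-T\|^2\le\mathbb E\|g-Z\|^2=R_1(\psi,P)$. The triangle inequality concludes the proof. ■

### B. Proof of Theorem II.3

**Step 1: a quantity that controls the risk.** For a convex penalty $\phi$ and $a\in\mathrm{dom}\,\phi$, set

$$W_{a,\sigma}(z):=\sup_w\Big\{\langle z,w-a\rangle-\frac{\|w-a\|^2}{2\sigma}-\phi(w)+\phi(a)\Big\}\ge0,$$

$$\Omega_\phi(x,\sigma):=\inf_a\Big\{\frac{\|a-x\|^2}{\sigma^2}+\frac{\mathbb EW_{a,\sigma}(Z)}{\sigma}\Big\}.\tag{B.1}$$

**Lemma B.1.**

1) *$r_\sigma(\mathrm{prox}_{\sigma\phi},x)\le6\sigma^2\Omega_\phi(x,\sigma)$.*

2) *$\Omega_\phi(x,\sigma)\le(\sigma'/\sigma)^2\,\Omega_\phi(x,\sigma')$ for $\sigma'\ge\sigma$.*

3) *If $\phi$ is finite and $U,V$ are square integrable functions of $Z$ with $V\in\partial\phi(U)$ a.s., then*
$$\Omega_\phi(x,\sigma)\le\frac{\mathbb E\|U-x\|^2}{\sigma^2}+\frac{\mathbb E\langle Z,U\rangle}{\sigma}+\mathbb E\|V-Z\|^2.$$

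4) *If convex penalties $\phi_k$ epi-converge to a convex penalty $\phi$, then $\mathrm{prox}_{\sigma\phi_k}\to\mathrm{prox}_{\sigma\phi}$ pointwise and $\Omega_\phi\le\liminf_k\Omega_{\phi_k}$.*

*Proof:* 1) The supremum defining $W_{a,\sigma}(Z)$ is attained at $\hat w=\mathrm{prox}_{\sigma\phi}(a+\sigma Z)$, and strong concavity gives $\|\hat w-a\|^2\le2\sigma W_{a,\sigma}(Z)$. Also $\|\mathrm{prox}_{\sigma\phi}(x+\sigma Z)-x\|\le\|\hat w-a\|+2\|a-x\|$. Conclude by Cauchy–Schwarz.

2) This holds because $W_{a,\sigma}$ is nonnegative and nondecreasing in $\sigma$.

3) Take $a=\mathbb EU$. From $\phi(w)\ge\phi(U)+\langle V,w-U\rangle$ we get

$$W_{a,\sigma}(Z)\le\tfrac\sigma2\|Z-V\|^2+\langle V,U-a\rangle+\phi(a)-\phi(U).$$

Jensen's inequality gives $\phi(a)\le\mathbb E\phi(U)$, and

$$\mathbb E\langle V,U-a\rangle\le\mathbb E\langle Z,U\rangle+\tfrac\sigma2\mathbb E\|V-Z\|^2+\tfrac1{2\sigma}\mathbb E\|U-a\|^2.$$

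Finally, $\|a-x\|^2+\mathbb E\|U-a\|^2=\mathbb E\|U-x\|^2$.

4) Let $M(y)=\min_w\{\phi(w)+\|w-y\|^2/(2\sigma)\}$, and define $M_k$ likewise. Epi-convergence of convex penalties implies $M_k\to M$ locally uniformly [21, Theorem 7.37]. These functions are convex with $1/\sigma$-Lipschitz gradients. Hence their gradients converge, which is the first assertion, and they obey a common quadratic bound. Now

$$\mathbb EW_{a,\sigma}(Z)=\phi(a)+\sigma n/2-\mathbb EM(a+\sigma Z).$$

Along a subsequence where $\Omega_{\phi_k}(x,\sigma)$ tends to a finite lower limit, near-minimizers $a_k$ in (B.1) are bounded, so we may assume $a_k\to a$. Then $\phi(a)\le\liminf\phi_k(a_k)$ by epi-convergence, and $\mathbb EM_k(a_k+\sigma Z)\to\mathbb EM(a+\sigma Z)$ by dominated convergence. ■

**Step 2: a model for one part of the prior at one level.**

**Lemma B.2.** *Let $s>0$ and $\ell\ge1$. Let $B$ be a Borel set with $P(B)>0$ on which $r_s(\psi,x)\le\ell s^2$, for some nonexpansive $\psi$. There are a Borel set $E\subset B$ with $P(E)\ge P(B)/2$ and a bi-Lipschitz bijection $\Psi$ of $\mathbb R^n$ with the following property. Let $q_B$ be the density of $\Psi(X+sZ)$ for $X\sim P(\cdot|B)$, and let $S$ be its Gaussianizing map. For every $x\in E$, the vector $U=\Psi(x+sZ)$ satisfies $\mathbb E\langle Z,U\rangle\ge0$ and*

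$$\frac{\mathbb E\|U-x\|^2}{s^2}+\frac{\mathbb E\langle Z,U\rangle}{s}\le13\ell,\qquad\mathbb E\|S(U)-Z\|^2\le12\ell.\tag{B.2}$$

*Proof:* Let $T$ be the Gaussianizing map of the density of $X+sZ$ for $X\sim P(\cdot|B)$. Put

$$\delta(x)=\mathbb E\|Z-T(x+sZ)\|^2,\qquad\kappa(x)=\mathbb E\langle Z,Z-T(x+sZ)\rangle.$$

By Stein's identity and (T2), $\kappa(x)=n-s\,\mathbb E\,\mathrm{div}\,T(x+sZ)\ge0$. Under $P(\cdot|B)$, the mean of $\delta$ is at most $4\ell$ by Lemma II.2. The mean of $\kappa$ is half that of $\delta$, because $\mathbb E\|T(X+sZ)\|^2=n$. By Markov's inequality, $E=\{x\in B:\delta(x)+\kappa(x)\le12\ell\}$ has mass at least $P(B)/2$.

Let $\eta=1/(2n)$ and $\Psi(y)=y-(1-\eta)sT(y)$. By (T2), $\Psi=\nabla h$ with $\eta\mathbf I\preceq\nabla^2h\preceq\mathbf I$. Thus $\Psi$ is a bi-Lipschitz bijection, and $\Psi^{-1}=\nabla h^*$ with $h^*-\|\cdot\|^2/2$ convex. The map

$$T\circ\Psi^{-1}=\frac{\Psi^{-1}-\mathrm{Id}}{(1-\eta)s}$$

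is therefore the gradient of a convex function. It pushes $q_B$ forward to $\gamma$, so it equals $S$. This gives $\mathbb E\|S(U)-Z\|^2=\delta(x)$. Finally,

$$(U-x)/s=(1-\eta)\big(Z-T(x+sZ)\big)+\eta Z,$$

so $\mathbb E\|U-x\|^2/s^2\le\delta(x)+\frac12$ and $0\le\mathbb E\langle Z,U\rangle/s\le\kappa(x)+\frac12$. ■

**Step 3: covering the prior, from fine to coarse levels.** Translate so that the origin is the center of a smallest closed ball of $P$-mass at least $1/2$. Let $s_j=(1+n^{-1/2})^j$ for $j\in\mathbb Z$. Fix $k\ge1$ and let $\mathcal S_k=\{s_j:|j|\le k\}$.

For each integer $\ell\ge1$ separately, start with no point covered and visit the levels $s\in\mathcal S_k$ in *increasing* order. At level $s$, suppose that some nonexpansive $\psi$ makes the set

$$B=\{x\text{ not yet covered}:\ r_s(\psi,x)\le\ell s^2\le\|x\|^2\}$$

have mass $P(B)>e^{-\ell}$. Apply Lemma B.2, call the resulting set $E$ a *piece* of rank $\ell$ and level $s$, and declare its points covered. Repeat until no such $\psi$ exists, then move to the next level.

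Pieces of rank $\ell$ are disjoint and have mass above $e^{-\ell}/2$. There are thus fewer than $2e^\ell$ of them, *whatever the number of levels*. By construction, for every $\sigma\in\mathcal S_k$ and every nonexpansive $\psi$,

$$P\big\{x\text{ in no piece of rank }\ell\text{ and level}\le\sigma:\ r_\sigma(\psi,x)\le\ell\sigma^2\le\|x\|^2\big\}\le e^{-\ell}.\tag{B.3}$$

For a piece $E$ with level $s$ and map $\Psi$, let $q_E$ be the sub-probability density of $\Psi(X+sZ)$ on the event $\{X\in E\}$, where $X\sim P$. Let $\zeta=s_{-k}/n$ and let $\gamma_\zeta$ be the density of $\zeta Z$. Define the probability density

$$q=\alpha\gamma_\zeta+\sum_{\ell\ge1}e^{-2\ell}\sum_{E\text{ of rank }\ell}q_E.$$

The double sum has mass less than $1/6$, so $\alpha\ge5/6$.

On a piece, (B.2) and $\ell s^2\le\|x\|^2$ give $\mathbb E\|U\|^2\le28\|x\|^2$. Hence $q$ has a finite second moment. By concavity of $\min(\cdot,1)$, we also have for every $\sigma>0$

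$$\mu_q(\sigma)\le n\zeta^2/\sigma^2+5\mu_P(\sigma),\qquad\text{where }\mu_P(\sigma):=\int\min(\|x\|^2/\sigma^2,1)\,dP(x)\tag{B.4}$$

and $\mu_q$ is defined likewise.

Let $\phi_k$ be the Gaussianizing potential of $q$. It is finite everywhere since $q>0$.

**Step 4: the potential inherits the pieces.** For $x$ in a piece $E$ of rank $\ell$, set $\Delta(x)=\mathbb E\|\nabla\phi_k(U)-S(U)\|^2$, with $U$ and $S$ as in Lemma B.2. Since $q\ge e^{-2\ell}q_E$ and $q_B\ge q_E$, Lemma II.1 and Jensen's inequality give

$$\int_Ee^{\Delta(x)/8}\,dP(x)\le\int e^{\|\nabla\phi_k-S\|^2/8}\,q_E\le e^{\ell}.$$

Thus $\Delta>24\ell$ on a subset of $E$ of mass at most $e^{-2\ell}$. Over all pieces of rank $\ell$, these subsets have total mass at most $2e^{-\ell}$. At any other point $x$ of a piece of rank $\ell$ and level $s\le\sigma$, Lemma B.1(3) with $V=\nabla\phi_k(U)$ and (B.2) yield

$$\Omega_{\phi_k}(x,\sigma)\le13\ell+2\cdot12\ell+2\cdot24\ell=85\ell.$$

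It remains to treat the points with $\|x\|^2<\ell\sigma^2$. Lemma II.1 for $q$ and $\gamma_\zeta$ gives $\mathbb E\|\nabla\phi_k(\zeta Z)-Z\|^2\le4\log(6/5)<1$. For $\sigma\in\mathcal S_k$, Lemma B.1(3) with $U=\zeta Z$ then gives $\Omega_{\phi_k}(x,\sigma)\le\ell+3$.

Together with (B.3), this shows that for all $\sigma\in\mathcal S_k$, all $\ell$ and all nonexpansive $\psi$,

$$P\{x:\ r_\sigma(\psi,x)\le\ell\sigma^2,\ \Omega_{\phi_k}(x,\sigma)>85\ell\}\le3e^{-\ell}.\tag{B.5}$$

We also need a finer bound at the origin. Fix any $\sigma>0$. Let $U\sim q$, $V=\nabla\phi_k(U)$ and $\beta=\mathbb P(\|U\|>\sigma)$. For large $k$ we have $\beta\le1/2$. Given $\|U\|\le\sigma$, the vector $V$ has density at most $\gamma/(1-\beta)$. Talagrand's inequality $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$ [22] couples it with $Z$ at mean square distance at most $-2\log(1-\beta)\le4\beta$. Since $\mathrm{prox}_{\sigma\phi_k}(U+\sigma V)=U$,

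$$\|\mathrm{prox}_{\sigma\phi_k}(\sigma Z)\|\le2\|U\|+\sigma\|Z-V\|.$$

Therefore

$$r_\sigma(\mathrm{prox}_{\sigma\phi_k},0)\le16\,\mathbb E\big[\|U\|^2\mathbf 1_{\|U\|\le\sigma}\big]+8\sigma^2\beta\le16\sigma^2\mu_q(\sigma).\tag{B.6}$$

**Step 5: the limit, and proof of (II.1).** By (B.6) with $\sigma=1$, the points $w_k=\mathrm{prox}_{\phi_k}(0)$ are bounded. Add constants so that $\min(\phi_k+\|\cdot\|^2/2)=0$. Then $\phi_k\ge-\|\cdot\|^2/2$ and $\phi_k(w_k)\le0$. By compactness of epi-convergence [21, Theorems 7.6 and 7.17], a subsequence epi-converges to a lower semicontinuous convex function $\phi$, which these bounds show to be proper. This is our penalty.

By Lemma B.1(4) and Fatou's lemma, (B.5) holds for $\phi$ at every level $s_j$. Likewise, (B.4) and (B.6) give

$$r_\sigma(\mathrm{prox}_{\sigma\phi},0)\le80\sigma^2\mu_P(\sigma)\qquad\text{for all }\sigma>0.\tag{B.7}$$

Given any $\sigma>0$, choose $s_j\in[\sigma,(1+n^{-1/2})\sigma]$. Nonexpansiveness gives $\sqrt{r_{s_j}(\psi,x)}\le\sqrt{r_\sigma(\psi,x)}+\sigma$, and Lemma B.1(2) gives $\Omega_\phi(x,\sigma)\le4\Omega_\phi(x,s_j)$. Applying (B.5) at rank $4\ell$, with $K=16\cdot85$, we get

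$$P\{x:\ r_\sigma(\psi,x)\le\ell\sigma^2,\ \Omega_\phi(x,\sigma)>K\ell\}\le3e^{-4\ell}.$$

Define

$$\xi_\psi(x):=\Big(\frac{\Omega_\phi(x,\sigma)}{2K}-\frac{r_\sigma(\psi,x)}{\sigma^2}\Big)_+.$$

If $\xi_\psi(x)>t\ge1$, then $x$ lies in the preceding set for $\ell=\lceil\max(t,r_\sigma(\psi,x)/\sigma^2)\rceil$. Summing over $\ell\ge t$ gives

$$P(\xi_\psi>t)\le e^{-2t}\quad(t\ge1),\qquad\text{hence}\qquad\int e^{\xi_\psi}dP\le e^2.\tag{B.8}$$

With Lemma B.1(1), this proves (II.1). The entropy inequality

$$\int F\,dP'\le\mathrm{KL}(P'\|P)+\log\int e^FdP\tag{B.9}$$

applied to $F=\xi_\psi$ further gives

$$\int\Omega_\phi(x,\sigma)\,dP'(x)\le2K\big(\sigma^{-2}R_\sigma(\psi,P')+\mathrm{KL}(P'\|P)+2\big).\tag{B.10}$$

**Step 6: proof of (II.2).** We must remove the additive constant in (B.10). Measure lengths in units of $\sigma$, so that $\sigma=1$, and write $\hat\psi$ for our denoiser. Let $D$ be any positive number with $D\ge R_1(\psi,P')+\mathrm{KL}(P'\|P)$. We show that $R_1(\hat\psi,P')\le CD$. For $D\ge10^{-3}$ this follows from (B.10) and Lemma B.1(1), so assume $D<10^{-3}$ and set $L=\log(1/D)$.

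We first show that $P'$ is concentrated near a point. Choose $a$ with $r_1(\psi,a)\le D$. For $x\ne a$, put $v=(x-a)/\|x-a\|$ and $t=\min(\|x-a\|,\sqrt{L/2})$. The points $x+Z$ and $a+Z+tv$ are at distance $\|x-a\|-t$, so

$$t\le\|\psi(x+Z)-x\|+\|\psi(a+Z+tv)-a\|.$$

Take expectations, and remove the shift $tv$ by a change of measure and Cauchy–Schwarz. This gives $t\le\sqrt{r_1(\psi,x)}+\sqrt D\,e^{t^2/2}$. The last term is at most $\sqrt{eD}$ if $t\le1$, and at most $D^{1/4}\le t/2$ otherwise. In both cases $t^2\le4r_1(\psi,x)+6D$, so

$$\int\min(\|x-a\|^2,L/2)\,dP'(x)\le10D.$$

Next we show that $a$ is near the origin. Let $F(x)=\min(\|x-a\|^2,1)$. Applying (B.9) to $-F$, with $e^{-F}\le1-(1-e^{-1})F$, gives $\int F\,dP\le18D$. The closed ball of center $a$ and radius $\sqrt{72D}$ therefore has $P$-mass at least $3/4$. It meets the smallest ball chosen in Step 3, whose radius is no larger. Hence $\|a\|^2\le288D$, and

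$$\mu_P(1)\le CD,\qquad\int\min(\|x\|^2,L/2)\,dP'(x)\le600D.\tag{B.11}$$

Let $O=\{x:\|x\|^2>L/2\}$. Since $r_1(\hat\psi,x)\le2r_1(\hat\psi,0)+8\|x\|^2$, inequalities (B.7) and (B.11) give $\int_{O^c}r_1(\hat\psi,x)\,dP'\le CD$.

By (B.11), $\beta:=P'(O)\le1200D/L<1$. If $\beta=0$ we are done. Otherwise let $P''=P'(\cdot|O)$. The chain rule for relative entropy gives

$$\beta\,\mathrm{KL}(P''\|P)\le\mathrm{KL}(P'\|P)+\beta\log(e/\beta)\le CD.$$

The last step uses that $\beta\log(e/\beta)$ is increasing on $(0,1]$ and that $L=\log(1/D)$. Applying (B.10) to $P''$ now yields

$$\int_Or_1(\hat\psi,x)\,dP'\le C\beta\big(R_1(\psi,P'')+\mathrm{KL}(P''\|P)+2\big)\le CD.\qquad■$$

### C. Proof of Theorem II.4

The theorem follows by integrating the next bound against $P'$ and using (B.10).

**Lemma C.1.** *Fix $X=x$ and assume $\|b\|^2+m\rho^2\le(m\tau/20)^2$. Let $\varepsilon=\tau^2(\Omega_\phi(x,\tau)+1)/\rho^2$. Then (II.3) has accuracy $\rho$, except with probability at most $13\varepsilon$.*

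*Proof:* We may assume $\varepsilon<1/13$. Choose $a$ with $\|a-x\|^2+\tau\,\mathbb EW_{a,\tau}(Z)\le\varepsilon\rho^2$, so that $\|a-x\|\le\rho/2$. Put

$$F(w)=\|b-\mathbf A(w-x)\|+\phi(w)-\phi(a).$$

By convexity and lower semicontinuity, it suffices to show that $F^*:=\min_{\|w-x\|=\rho}F(w)$ exceeds $F(a)$.

Let $g\sim\mathcal N(0,\mathbf I_m)$ be independent of $Z$, and let $N(t)=(\|b\|^2+mt^2)^{1/2}$. The variable $\|b-tg\|^2$ has mean $N(t)^2$ and variance at most $4t^2N(t)^2$. Hence

$$\mathbb E\big(\|b-tg\|-N(t)\big)^2\le4t^2.\tag{C.1}$$

Taking $t=\|a-x\|$, we find that $F(a)\le N(\rho/2)+\rho^2/\tau$, except with probability at most $\tau^2/\rho^2\le\varepsilon$.

Gordon's inequality [23], in the form [24, Theorem 3(i)], states that for $u,v$ ranging over compact sets, continuous $H$ and any real $c$,

$$\mathbb P\Big(\min_v\max_u\ \langle u,\mathbf Av\rangle+H(u,v)<c\Big)\le2\,\mathbb P\Big(\min_v\max_u\ \|v\|\langle g,u\rangle-\|u\|\langle Z,v\rangle+H(u,v)\le c\Big).$$

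Apply it with $\|u\|=1$, $\|v\|=\rho$ and $H(u,v)=\phi(x+v)-\phi(a)-\langle u,b\rangle$, approximating $\phi$ by an increasing sequence of continuous functions. We obtain $\mathbb P(F^*<c)\le2\,\mathbb P(\Gamma\le c)$, where

$$\begin{aligned}\Gamma&=\|b-\rho g\|+\min_{\|w-x\|=\rho}\big\{\phi(w)-\phi(a)-\langle Z,w-x\rangle\big\}\\&\ge\|b-\rho g\|-W_{a,\tau}(Z)-\langle Z,a-x\rangle-2\rho^2/\tau.\end{aligned}$$

By (C.1) and Markov's inequality, the variables $N(\rho)-\|b-\rho g\|$, $W_{a,\tau}(Z)$ and $\langle Z,a-x\rangle$ exceed $\rho^2/\tau$ with probabilities at most $4\varepsilon$, $\varepsilon$ and $\varepsilon$. Hence $F^*\ge N(\rho)-6\rho^2/\tau$, except with probability at most $12\varepsilon$. It remains to note that

$$N(\rho)-N(\rho/2)\ge\frac{3m\rho^2}{8N(\rho)}\ge7.5\,\frac{\rho^2}{\tau}.\qquad■$$

### D. Proof of Corollary II.5

Let $M=m_0+\log n+\log\log\Lambda$ and $t_j=\Lambda^{-1}(1+n^{-1/2})^j$. The interval $[\Lambda^{-1},\Lambda]$ is covered by $N\le1+4\sqrt n\log\Lambda$ intervals $[t_j,t_{j+1}]$, and $\log N\le CM$.

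Fix $x\in\mathcal X$. Let $d_j$ be the distance function to the set

$$\mathcal G_j=\{v/t:\ v\in\partial f(\tilde x),\ \|\tilde x-x\|\le\rho,\ t\in[t_j,t_{j+1}]\},$$

discarding empty sets, and let $d=\min_jd_j$. With probability at least $1/2$, we have $d(\mathbf A_0^Tu)=0$ for some unit vector $u$.

For unit vectors $u,u'$, the Gaussian vectors $\mathbf A_0^T(u+u')$ and $\mathbf A_0^T(u-u')$ are independent. Given the first, $d(\mathbf A_0^Tu)-d(\mathbf A_0^Tu')$ is an odd 1-Lipschitz function of the second. It is thus sub-Gaussian with parameter $\|u-u'\|$. Dudley's inequality and Gaussian concentration [25, Chapters 5 and 8] give

$$\mathbb E\sup_u|d(\mathbf A_0^Tu)-\mathbb Ed(Z)|\le C\sqrt{m_0},$$

and therefore $\mathbb Ed(Z)\le C\sqrt{m_0}$. Concentration also gives $\min_j\mathbb Ed_j(Z)\le\mathbb Ed(Z)+\sqrt{2\log N}$ and $\mathrm{Var}\,d_j(Z)\le1$. Hence $\mathbb Ed_j(Z)^2\le CM$ for some $j$.

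For $\tau>0$, let $\psi_j=\mathrm{prox}_{\tau f/t_j}$. It maps $\tilde x+\tau v/t_j$ to $\tilde x$ whenever $v\in\partial f(\tilde x)$. Since $\|v/t_j-v/t\|\le\|v/t\|/\sqrt n$ for $t\in[t_j,t_{j+1}]$,

$$\|\psi_j(x+\tau Z)-x\|\le2\rho+\tau\big(2d_j(Z)+\|Z\|/\sqrt n\big).$$

So $\min_jr_\tau(\psi_j,x)\le C(\rho^2+\tau^2M)$ on $\mathcal X$. By (B.8) at level $\tau$ and Jensen's inequality, $\int\max_j\xi_{\psi_j}dP\le2+\log N$. Consequently,

$$\int_{\mathcal X}\Omega_\phi(x,\tau)\,dP(x)\le C(\rho^2/\tau^2+M).$$

Apply Lemma C.1 with radius $\rho'=C_1\rho/\sqrt\theta+\|b\|/\sqrt m$ and $\tau=40\rho'/\sqrt m$. The probability in the corollary is at most $C(\theta/C_1^2+M/m)$, which is at most $\theta$ for suitable constants. ■

### E. Proof of Proposition III.1

If $0$ is not in the interior of $\mathrm{dom}\,\phi$, the domain lies in a half-line with endpoint $0$. The error at one of $\pm1$ is then at least $1$, so the risk is at least $\beta/2$ for every $\sigma$.

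Otherwise $\phi$ is Lipschitz near $0$, and $\mathrm{prox}_{\sigma^2\phi}(\sigma z)=\sigma z+O(\sigma^2)$ for each fixed $z$. Fatou's lemma gives the lower bound.

Soft thresholding at $\lambda\sigma$ has risk at most $e^{-\lambda^2/2}\sigma^2$ at $0$ and at most $(1+\lambda^2)\sigma^2$ everywhere. Take $\lambda^2=2\log(1/\beta)$. ■
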